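\documentclass{amsart}
\usepackage{amsmath,amssymb,fullpage}

\newcommand\Mgen{\underline{\mathcal M}^{gen}}
\newcommand\Mmon{\underline{\mathcal M}^{mon}}
\newcommand\Msur{\underline{\mathcal M}^{sur}}
\newcommand\Pers{\underline{\mathcal P}}
\newcommand\Rgen{{\mathcal R}^{gen}}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\diam}{diam}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]

\title{Closest Pairs and a Theorem of G. Carlsson and F. M\'emoli}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hierarchical clustering, single linkage, functoriality, retracts.}
\subjclass[2020]{Primary 62H30; Secondary 91C20}

\begin{document}

\begin{abstract}
Carlsson and M\'emoli characterized single linkage as the only
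hierarchical clustering functor satisfying three natural conditions.
The earlier proofs known to us show that two partitions refine each
other, with a different argument for each direction. We give a proof
that needs one argument. It rests on two ideas, {\em retraction} and
{\em symmetry}: a finite metric space retracts onto the closest pair
across any cut, and this lets us compare two arbitrary functors, whose
roles can then be exchanged. The same few lines show that every
clustering functor is determined by its values on two point spaces.
\end{abstract}

\maketitle

\section{Introduction}

A great many procedures are in use for dividing a data set into
clusters, and one way to choose among them is to list the properties
one wants and see which procedures remain. Kleinberg \cite{kleinberg}
found three plausible requirements that leave none. Carlsson and
M\'emoli \cite[Theorem 4.1]{cm08} let the output depend on a scale
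and asked that it respect distance non-increasing maps. Under three
conditions, called (I), (II) and (III) below, exactly one scheme
remains, namely single linkage. The purpose of this paper is to
simplify the proof of their theorem.

The result has been revisited several times. It is stated for
ultrametrics in \cite[Theorem 18]{cm10}, and a version for a single
scale is \cite[Theorem 6.4]{cm13}. Carlsson, M\'emoli, Ribeiro and
Segarra \cite{cmrs13,cmrs18} extended it to dissimilarity networks and
showed that (III) is redundant. Culbertson, Guralnik and Stiller
\cite{cgs} characterized the ultrametrics as the smallest clustering
domain that contains the two point spaces. The shortest argument we
know is the one used by M\'emoli and Pinto \cite[\S 3]{mp} to
characterize the transitive closure of a directed graph, which carries
over directly to metric spaces. Like the original proof, it has two
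halves. One follows chains to show that the unknown scheme merges
whatever single linkage merges. The other collapses the space to show
that it merges nothing else.

Two observations allow us to do without the first half.

\medskip
\noindent{\bf Retraction:} Cut a finite metric space into two parts
and take a closest pair of points on opposite sides. Then the space
retracts onto that pair without increasing distances. One and the same
two point space therefore maps into the data and receives a map from
it.

\medskip
\noindent{\bf Symmetry:} We compare two arbitrary schemes, instead of
comparing one scheme with the formula for single linkage. We apply the
first scheme to the inclusion of the pair and the second to the
retraction. This gives one refinement, and exchanging the names of the
schemes gives the other.

\medskip
The resulting proof has the following features.

(a) It is a single string of three implications, and relies on no
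earlier result.

(b) It involves no quotient metric and no ultrametric. Chains, and
comparisons between a distance and the scale, occur only in checking
that single linkage is an example.

(c) It never uses what the schemes do on two point spaces, only that
they do the same thing there. So it proves more than the original
theorem, see Proposition \ref{prop:all}.

\medskip
The ingredients are not new. Maps from two point spaces are used in
\cite{cm08}, and maps onto them are used, for instance, in \cite{mp}.
The closest pair across a cut is the basic step in the construction of
minimum spanning trees \cite{prim}, whose relation to single linkage
is classical \cite{gower}. Our contribution, which we have not seen
elsewhere, is to apply the two maps to two different functors, so that
the argument becomes its own converse.

Sections \ref{persistence} and \ref{cats} recall the definitions from
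\cite{cm08}. Section \ref{results} contains the proof, a comparison
with the earlier ones, and two complements. We close with some remarks
in Section \ref{discussion}.

\section{Persistence}\label{persistence}

We begin with the outputs of our clustering schemes. A partition
{\em separates} two points if they lie in different blocks.

\begin{Definition}\label{def:pers}
A {\em persistent set} $(X,\theta)$ consists of a finite set $X$ and a
partition $\theta(r)$ of $X$ for each scale $r\geq 0$, such that
\begin{enumerate}
\item $\theta(r)$ refines $\theta(s)$ whenever $r\leq s$;
\item for each $r$, $\theta$ is constant on $[r,r+\epsilon]$ for some
$\epsilon>0$.
\end{enumerate}
\end{Definition}

\begin{Example}[Single linkage]\label{ex:sl}
Let $(X,d_X)$ be a finite metric space. An {\em $r$-chain} is a
sequence $x_0,\ldots,x_k$ in $X$ with $d_X(x_i,x_{i+1})\leq r$ for all
$i<k$. Write $x\sim_r x'$ if some $r$-chain runs from $x$ to $x'$, and
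let $\theta^{d_X}(r)$ be the partition into classes of $\sim_r$.
Property (1) is clear. Property (2) holds because $\sim_r$ depends
only on which of finitely many distances are at most $r$.
\end{Example}

\section{Categories and functors}\label{cats}

The category $\Mgen$ has the finite metric spaces as objects. Its
morphisms are the maps $f:X\to Y$ with
$d_Y(f(x),f(x'))\leq d_X(x,x')$ for all $x,x'\in X$. The category
$\Pers$ has the persistent sets as objects. Its morphisms
$(X,\theta)\to(Y,\eta)$ are the maps $f:X\to Y$ that, for every $r$,
carry each block of $\theta(r)$ into a block of $\eta(r)$. Let
$\alpha$ and $\beta$ be the forgetful functors from $\Mgen$ and
$\Pers$ to the category of sets.

Consider a functor $\Psi:\Mgen\to\Pers$ with $\beta\circ\Psi=\alpha$.
It sends $(X,d_X)$ to a persistent set $(X,\theta^\Psi_X)$, and it
sends each morphism to the same map of sets. Once a scale $r$ is
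fixed, we say that {\em $\Psi$ separates} $x,x'\in X$ if
$\theta_X^\Psi(r)$ does. Functoriality then says precisely that, for
every morphism $f:X\to Y$ and at every scale,
\begin{equation}\label{eq:pull}
\Psi\text{ separates }f(x),f(x')
\quad\Longrightarrow\quad
\Psi\text{ separates }x,x'.
\end{equation}

We write $Z(\delta)$ for the space $\{p,q\}$ in which $p$ and $q$ are
at distance $\delta$. We also put $\sep(X)=\min_{x\neq x'}d_X(x,x')$,
with $\min\emptyset=+\infty$.

\begin{Example}\label{ex:key}
A morphism of $\Mgen$ takes $r$-chains to $r$-chains. Hence
$\Rgen(X,d_X)=(X,\theta^{d_X})$ and $\Rgen(f)=f$ define a functor with
$\beta\circ\Rgen=\alpha$. In $Z(\delta)$ we have $p\sim_r q$ exactly
when $r\geq\delta$. If $r<\sep(X)$, every $r$-chain in $X$ is
constant. Thus $\Rgen$ satisfies all three conditions of the theorem
below.
\end{Example}

\section{Results}\label{results}

\subsection{Functoriality over $\Mgen$: the uniqueness theorem}

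\begin{Theorem}[Carlsson and M\'emoli]\label{thm:uniq}
Suppose that a functor $\Psi:\Mgen\to\Pers$ has the following
properties.
\begin{description}
\item[(I)] $\beta\circ\Psi=\alpha$.
\item[(II)] For every $\delta$, the partition
$\theta^\Psi_{Z(\delta)}(r)$ separates $p,q$ if and only if $r<\delta$.
\item[(III)] For every $X$ and every $r<\sep(X)$, all blocks of
$\theta_X^\Psi(r)$ are singletons.
\end{description}
Then $\Psi=\Rgen$. In fact, {\rm (I)} and {\rm (II)} suffice.
\end{Theorem}

\begin{proof}
Since $\Rgen$ satisfies (I) and (II), it is enough to show that any
two functors $\Phi,\Psi$ satisfying (I) and (II) are equal. They act
alike on maps, by (I). So fix $X$ and $r$, and suppose that $\Phi$
separates $x,x'\in X$. By symmetry, we need only show that $\Psi$ does
too.

Let $B$ be the block of $\theta^\Phi_X(r)$ containing $x$, so that
$x'\notin B$. Choose $a\in B$ and $b\in X\setminus B$ with
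$\delta=d_X(a,b)$ as small as possible. Define
\[
Z(\delta)\xrightarrow{\ \iota\ }X\xrightarrow{\ \pi\ }Z(\delta),
\qquad \iota(p)=a,\quad \iota(q)=b,\qquad
\pi(B)=\{p\},\quad \pi(X\setminus B)=\{q\}.
\]
Both maps are morphisms: $\iota$ preserves distances, and points with
different images under $\pi$ are at least $\delta$ apart. Now $\Phi$
separates $a,b$, and
\[
\Phi\text{ separates }a,b
\ \Longrightarrow\
\Phi\text{ separates }p,q
\ \Longrightarrow\
\Psi\text{ separates }p,q
\ \Longrightarrow\
\Psi\text{ separates }x,x',
\]
by (\ref{eq:pull}) for $\Phi$ and $\iota$, by (II), and by
(\ref{eq:pull}) for $\Psi$ and $\pi$, respectively.
\end{proof}

\begin{Remark}
In \cite{cm08}, condition (II) includes $\delta=0$, for which
$Z(\delta)$ is only a pseudometric space. If $X$ is a metric space,
the number $\delta$ in our proof is positive. If pseudometric spaces
are admitted as objects, the proof holds word for word. It makes no
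use of the triangle inequality either.
\end{Remark}

\subsubsection{Comments on the earlier proofs}

To make the comparison fair, we give the earlier argument in the
leanest form we can, following \cite[\S 3]{mp}. It has two halves.

\begin{description}
\item[(A)] If $x\neq x'$ and $d_X(x,x')\leq r$, map $Z(r)$ onto
$\{x,x'\}$. By (II), $\Psi$ merges $p,q$, and so it merges $x,x'$.
Repeat this along an $r$-chain and use transitivity. Hence
$\theta^{d_X}(r)$ refines $\theta_X^\Psi(r)$.

\item[(B)] If $x\not\sim_r x'$, let $B$ be the $\sim_r$-class of $x$
and let $\delta$ be its distance to $X\setminus B$. No $r$-chain
leaves $B$, so $\delta>r$. Collapse $B$ and its complement to obtain a
morphism $X\to Z(\delta)$. By (II), $\Psi$ separates $p,q$, and so it
separates $x,x'$. Hence $\theta_X^\Psi(r)$ refines $\theta^{d_X}(r)$.
\end{description}

The proof in \cite{cm08} consists of (A) and a longer form of (B),
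which builds a metric on the set of all $\sim_r$-classes and then
invokes (III). The route of \cite{cmrs18} converts dendrograms into
ultrametrics, derives a generalization of (III) from the other axioms,
and then proves an upper and a lower bound.

Our proof is about as long as (B) alone. The only point at which (B)
uses the definition of single linkage is the inequality $\delta>r$.
That inequality is an instance of functoriality, for the inclusion
$\iota$ of the closest pair. Once this is noticed, (B) applies with
any functor satisfying (I) and (II) in the place of $\Rgen$, and (A)
is no longer needed. We do use that $\Rgen$ is itself a functor
satisfying (I) and (II). This is Example \ref{ex:key}, the existence
part of the characterization, which is needed whichever proof of
uniqueness one adopts.

\subsection{Functoriality over $\Mgen$ without condition (II)}

The proof used (II) only to pass from $\Phi$ to $\Psi$ on $Z(\delta)$.
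It therefore describes all functors satisfying (I). Let
$h:[0,\infty)\to[0,\infty]$ be non-decreasing with $h(0)=0$. Define
${\mathcal R}^h$ as we defined $\Rgen$, but using chains with
$h(d_X(x_i,x_{i+1}))\leq r$. For the reasons given in Examples
\ref{ex:sl} and \ref{ex:key}, this is a functor $\Mgen\to\Pers$
satisfying (I). The following is a multiscale relative of
\cite[Theorem 6.4]{cm13}.

\begin{Proposition}\label{prop:all}
Two functors $\Mgen\to\Pers$ that satisfy {\rm (I)} and agree on
$Z(\delta)$ for all $\delta>0$ are equal. Every functor satisfying
{\rm (I)} is ${\mathcal R}^h$ for exactly one $h$ as above.
\end{Proposition}

\begin{proof}
The first statement is what the proof of Theorem \ref{thm:uniq} shows.
For the second, let $\Psi$ satisfy (I). By Definition \ref{def:pers},
for each $\delta>0$ there is a unique $h(\delta)\in[0,\infty]$ such
that $\Psi$ separates $p,q$ in $Z(\delta)$ exactly at the scales
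$r<h(\delta)$. Put $h(0)=0$. For $0<\delta\leq\delta'$ the identity
map $Z(\delta')\to Z(\delta)$ is a morphism, so
$h(\delta)\leq h(\delta')$ by (\ref{eq:pull}). This $h$, and no other,
makes ${\mathcal R}^h$ agree with $\Psi$ on every $Z(\delta)$. Now
apply the first statement.
\end{proof}

\subsection{Functoriality over smaller categories}

Our proof uses one injection and one surjection. Neither kind of map
can be dispensed with, even when (III) is assumed. Let $\Mmon$ and
$\Msur$ be the subcategories of $\Mgen$ with only the injective,
respectively the surjective, morphisms.

\begin{Example}
Let $t(X)$ denote either $\sep(X)$ or $\diam(X)$. Consider the scheme
that divides $X$ into singletons for $r<t(X)$ and has a single block
for $r\geq t(X)$. A map $X\to Y$ is a morphism between the resulting
persistent sets whenever $t(Y)\leq t(X)$. An injective morphism gives
$\sep(Y)\leq\sep(X)$, and a surjective one gives
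$\diam(Y)\leq\diam(X)$. We thus obtain a functor on $\Mmon$ from
$t=\sep$, and a functor on $\Msur$ from $t=\diam$. Both satisfy (I),
(II) and (III). On $\{0,1,3\}\subset\mathbb R$ at scale $1$, the first
has one block and the second has three, whereas single linkage has
two.
\end{Example}

\section{Discussion}\label{discussion}

We have seen that the uniqueness of single linkage comes from a
property of the input category: every cut of a finite metric space is
realized by a retraction onto two of its points. This forces a
clustering functor to be determined by its values on two point spaces,
and condition (II) serves only to name those values. The definition by
chains is needed to show that a functor with these values exists.

This also locates the source of the additional schemes found in
\cite{cm08,cm13} over $\Mmon$. The inclusion of the closest pair is
still a morphism there, but the retraction is lost as soon as the
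space has a third point.

\end{document}
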